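\documentclass{article}
\usepackage{amssymb,amsmath}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newenvironment{proof}{\par\smallskip\noindent\emph{Proof.}\ }{\hfill$\blacksquare$\par}
\DeclareMathOperator{\tr}{tr}

\title{Near-Optimal Weights and a Square-Root Lower Bound\\
for the Successive Difference Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successive difference substitution algorithm KSDS depends on $n$ positive
weights. We study the worst-case number of rounds it needs to certify a form of
degree $d\ge2$ in $n$ variables whose normalized coefficients are bounded by $1$
and whose minimum on the simplex is at least $\varepsilon$. We give explicit
weights for which $O(\sqrt n\log^4 n\,\log(d/\varepsilon))$ rounds suffice. We
then prove that, as $\varepsilon\to0$, every fixed choice of weights needs
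$n^{1/2-o(1)}\log(1/\varepsilon)$ rounds. In the same limit the usual barycentric
weights need $\Omega(n/\log n)\log(1/\varepsilon)$ rounds.
\end{abstract}

\section{Introduction}

The algorithm KSDS studied by Xu and Yao [1] tries to prove that a form is
nonnegative on $\mathbb R^n_+$ by repeated substitutions built from the matrix
$$
K_n=\begin{pmatrix}
q_1&q_2&\cdots&q_n\\
&q_2&\cdots&q_n\\
&&\ddots&\vdots\\
0&&&q_n
\end{pmatrix},\qquad q_1,\dots,q_n>0 .
$$
The weights $q_k=1$ give Yang's original method [2]. The weights $q_k=1/k$ give
Yao's NEWTSDS, which terminates on every positive definite form [3]. Hou, Xu and
Shao [4] reproved this by means of barycentric subdivision. Hou and Shao [5]
bounded the number of rounds, using the fact that a barycentric subdivision
multiplies diameters by at most $(n-1)/n$. Their bound therefore carries a factor
of about $n$.

For general weights, [1] gives a necessary condition for positive termination in
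terms of the majorization order, and leaves the further study of positive
termination open. That condition holds for every positive definite form, because
in each ordering the pure power of the first variable majorizes all monomials. So
it does not tell good weights from bad ones. We ask how much can be gained by
choosing the weights well. We know of no earlier bound on the number of rounds
that is sublinear in $n$, and of no lower bound growing with $n$ that covers all
weights.

Let $N_q(d,\varepsilon)$ be the worst-case number of rounds for forms of degree
$d$ with normalized coefficients bounded by $1$ and minimum at least
$\varepsilon$ on the simplex (Definition 2.1). Put $H_k=1+\frac12+\dots+\frac1k$.

\head{Main result}
Let $d\ge2$. The weights $q_k=1/(kH_k)$ satisfy
$$N_q(d,\varepsilon)\le\big\lceil 2000\sqrt n\,H_n^4\log(4d/\varepsilon)\big\rceil
\qquad(n\ge2,\ 0<\varepsilon\le1).$$
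The exponent $1/2$ is best possible: as $n\to\infty$,
$$\inf_{q_1,\dots,q_n>0}\ \liminf_{\varepsilon\to0}\
\frac{N_q(d,\varepsilon)}{\log(1/\varepsilon)}=n^{1/2+o(1)} .$$

\medskip
For NEWTSDS this lower limit is $\Omega(n/\log n)$. Thus the freedom in $K_n$
gives a nearly quadratic saving in rounds, and no more. The lower bound assumes
no monotonicity or regularity of the weights.

Section 2 translates the problem into one about the mesh of a subdivision.
Section 3 proves the upper bound and Section 4 the lower bound. Section 5 lists
some remaining questions.

\section{The rounds of KSDS and the mesh}

For $\sigma\in S_n$, let $B_\sigma$ be the row permutation of $K_n$ whose $(i,p)$
entry is $q_p$ if $\sigma(i)\le p$, and $0$ otherwise. We call $\sigma(i)$ the
\emph{rank} of the index $i$. A row vector $w$ is transformed by
\begin{equation}\label{step}
(wB_\sigma)(p)=q_p\sum_{\sigma(i)\le p}w(i).
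\end{equation}
A \emph{word} of length $m$ is a product $B_{\sigma_1}\cdots B_{\sigma_m}$. We
write $w(E)=\sum_{i\in E}w(i)$ and $|w|=\sum_i w(i)$, and $\rho$ denotes the
spectral radius. Intervals $(a,b]$ consist of integers. Let
$\Delta=\{X\in\mathbb R^n_+:|X|=1\}$, where $n\ge2$.

\head{Definition 2.1.}
Let $\mathcal F(d,\varepsilon)$ be the set of rational forms
$f=\sum_{|\alpha|=d}C_\alpha X^\alpha$ with
$|C_\alpha|\le d!/(\alpha_1!\cdots\alpha_n!)$ and $f\ge\varepsilon$ on $\Delta$.
We denote by $N_q(d,\varepsilon)$ the least $m\ge1$ such that $f(MX)$ has no
negative coefficient for all $f\in\mathcal F(d,\varepsilon)$ and all words $M$ of
length $m$. It is $\infty$ if there is no such $m$.

\medskip
Substitutions preserve nonnegativity of coefficients. So $N_q(d,\varepsilon)$ is
the number of rounds after which KSDS has terminated positively on all of
$\mathcal F(d,\varepsilon)$.

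\head{Definition 2.2.}
The \emph{vertices} of a word are its columns, rescaled to lie in $\Delta$. The
\emph{mesh} $\delta_m$ is the largest value of $\frac12\|u-v\|_1$, where $u,v$
are vertices of the same word of length $m$. The \emph{rate} is
$\theta=\liminf_m\delta_m^{1/m}$.

\medskip
The sequence $\delta_m$ is nonincreasing, and it is unchanged if all weights are
multiplied by a constant. We also use that $\frac12\|u-v\|_1=\max_E(u(E)-v(E))$.
The first part of the next lemma is a quantitative form of the argument in
[3--5].

\head{Lemma 2.1.}
Let $d\ge2$ and $m\ge1$.
\begin{enumerate}
\item If $2d\,\delta_m\le\varepsilon$, then $N_q(d,\varepsilon)\le m$.
\item If $\varepsilon<\delta_m^2/(9d)$, then $N_q(d,\varepsilon)>m$. Consequently
$$\liminf_{\varepsilon\to0}\frac{N_q(d,\varepsilon)}{\log(1/\varepsilon)}
\ge\frac1{2\log(1/\theta)},$$
where the right side is $\infty$ if $\theta=1$.
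\end{enumerate}
\begin{proof}
Let $F$ be the polar form of $f$, that is, the symmetric multilinear form with
$F(X,\dots,X)=f(X)$ (see [6]). Up to positive factors, the coefficients of
$f(MX)$ are the values $F(y_1,\dots,y_d)$ at vertices $y_i$ of $M$. The bound on
the $C_\alpha$ says that $|F|\le1$ on tuples of standard basis vectors. Hence
$|F(y_1,\dots,y_d)-f(y_1)|\le2d\,\delta_m$, which proves 1.

For 2, choose vertices $u,v$ of a word of length $m$ and a set $E$ with
$u(E)-v(E)=\delta_m$. Let $y_1,\dots,y_d$ be $\lfloor d/2\rfloor$ copies of $u$
and $\lceil d/2\rceil$ copies of $v$, and let $c$ be the mean of the $y_i(E)$.
With $s=x_1+\dots+x_n$, put
$$f=\tfrac12\Big(\sum_{i\in E}x_i-cs\Big)^2s^{d-2}+\varepsilon s^d.$$
Then
$$F(y_1,\dots,y_d)=\varepsilon-\frac{\sum_i(y_i(E)-c)^2}{2d(d-1)}
\le\varepsilon-\frac{\delta_m^2}{9d}<0.$$
Replacing $c$ by a nearby rational in $[0,1]$ and $\varepsilon$ by a slightly
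larger rational gives a form in $\mathcal F(d,\varepsilon)$ with a negative
coefficient after $m$ rounds. The consequence follows because, for
$0<\theta'<\theta$, we have $\delta_m\ge\theta'^m$ for all large $m$.
\end{proof}

\medskip
As an example, take $q_k=1/k$, so that all words have column sums $1$. Let $z(p)$
be the sum of the coordinates $2,\dots,n$ of column $p$. In each round give index
$1$ rank $1$, and rank the others by decreasing $z$. Then $z(1)=0$ throughout. By
\eqref{step}, the mean of $z(2),\dots,z(n)$ is multiplied by at least
$\frac1{n-1}\sum_{p=2}^n\frac{p-1}p$. Hence $\theta\ge(n-H_n)/(n-1)$, and NEWTSDS
satisfies
$$\liminf_{\varepsilon\to0}\frac{N_q(d,\varepsilon)}{\log(1/\varepsilon)}
\ge\frac{n-H_n}{2(H_n-1)} .$$

For arbitrary weights we shall use the following criterion.

\head{Lemma 2.2.}
Let $N\le n$, and let $W$ be a word of length $T$ for the weights
$q_1,\dots,q_N$. If $\tr W\ge(1+1/n)\rho(W)$, then $\theta\ge n^{-2/T}$.
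\begin{proof}
Extend the permutations by fixing the indices above $N$. The columns of $W^s$,
padded with zeros, are then columns of a word of length $sT$ in dimension $n$.
Every $2\times2$ minor of two of its vertices has absolute value at most
$2\delta_{sT}$. So the entries of $\wedge^2W^s$ are bounded by
$2\delta_{sT}\|W^s\|_1^2$. Let $\lambda_2$ be the eigenvalue of $W$ second in
modulus, counting multiplicity. Gelfand's formula gives
$\liminf_s\delta_{sT}^{1/s}\ge|\lambda_2|/\rho(W)$, and the hypothesis gives
$|\lambda_2|\ge\rho(W)/n^2$. The monotonicity of $\delta_m$ completes the proof.
\end{proof}

\section{The weights $1/(kH_k)$ and the upper bound}

In this section $q_k=1/(kH_k)$ and $H=H_n$. Thus $1/(nH)\le q_k\le1$ and
$\sum_kq_k\le H$. Call a positive row vector \emph{moderate} if its largest entry
is at most $nH$ times its smallest.

\head{Lemma 3.1.}
If $w$ is moderate, so is $wB_\sigma$.
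\begin{proof}
Let $w'=wB_\sigma$. For $p<p'$, \eqref{step} gives
$w'(p)/w'(p')\le q_p/q_{p'}\le nH$. For $p>p'$ we have $w'(p)\le\max w/H_p$ and
$w'(p')\ge\min w/H_{p'}$, and $H_{p'}<H_p$.
\end{proof}

\medskip
Put $T=\lceil20H^2\rceil+1$ and $\beta=1/(20H\sqrt{nT})$. Since $H\ge3/2$, we
have $T\le21H^2$ and $1/\beta\le92H^2\sqrt n$.

\head{Lemma 3.2.}
Let $w=a+b$ be moderate, with $a,b\ge0$, and let $M$ be a word of length $T$.
Then $aM\ge\beta wM$ entrywise, or $bM\ge\beta wM$ entrywise.
\begin{proof}
Let $M=B_{\sigma_1}\cdots B_{\sigma_T}$, and write $w_t,a_t,b_t$ for the images
of $w,a,b$ after $t$ factors. Suppose that $b_T(i)<\beta w_T(i)$ and
$a_T(j)<\beta w_T(j)$. By symmetry we may assume $i<j$.

Call $p$ \emph{red} at time $t$ if $b_t(p)\le4\beta w_t(p)$, and \emph{blue} if
$a_t(p)\le4\beta w_t(p)$. Put $S_t(p)=w_t(p)/q_p$. For $t\ge1$, both $a_t(p)/q_p$
and $b_t(p)/q_p$ are nondecreasing in $p$. So if $p<p'$ have different colors,
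then $(1-4\beta)S_t(p)\le4\beta S_t(p')$, and hence
\begin{equation}\label{gap}
S_t(p)\le5\beta S_t(p').
\end{equation}

Call $r$ a \emph{parent} of $p$ at time $t$ if $\sigma_t(r)\le p$. The ratio
$b_t(p)/w_t(p)$ is an average of the corresponding ratios at the parents. We can
therefore choose red indices $i_T=i,i_{T-1},\dots,i_1$, each a parent of the one
before. We also define a random walk $j_T=j,j_{T-1},\dots,j_1$, in which
$j_{t-1}$ equals the parent $r$ of $j_t$ with probability $w_{t-1}(r)/S_t(j_t)$.
Along the walk, $a_t(j_t)/w_t(j_t)$ is a nonnegative martingale that starts below
$\beta$. By the maximal inequality, the walk is always blue with probability at
least $3/4$.

Let $x_t=b_t+\beta w_t$, and let $r_t$ be the position of a smallest entry of
$x_t$. Suppose that $t\ge2$, that $j_t$ is blue, and that $j_t>i_t$. We bound the
total $w_{t-1}$-weight of two kinds of blue indices at time $t-1$.
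\begin{itemize}
\item By \eqref{gap}, used at times $t-1$ and $t$, the blue indices below
$i_{t-1}$ have weight at most
$$5\beta H\,S_{t-1}(i_{t-1})\le5\beta nH^2w_{t-1}(i_{t-1})
\le5\beta nH^2S_t(i_t)\le25\beta^2nH^2S_t(j_t).$$
\item At blue indices $w_{t-1}\le2x_{t-1}$. So the blue indices of
$\sigma_t$-rank at most $r_t$ have weight at most
$$2x_t(r_t)/q_{r_t}\le2nH\,x_t(i_t)\le10\beta nH\,S_t(i_t)
\le50\beta^2nH\,S_t(j_t).$$
\end{itemize}
The next step of the walk is thus of one of these kinds with probability at most
$75\beta^2nH^2<1/(4T)$. Summing over $t$, we find that with probability at least
$1/2$ we have $\sigma_t(j_{t-1})>r_t$ for all $2\le t\le T$.

Let $\widetilde B_t$ be $B_{\sigma_t}$ with the rows of rank at most $r_t$
replaced by zero. Multiplying out the transition probabilities, the last
statement reads
$$w_T(j)\le2\,(w_1\widetilde B_2\cdots\widetilde B_T)(j).$$
Column $p$ of $\widetilde B_t$ has sum
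$$\frac{\max(0,1-r_t/p)}{H_p}\le\Big(1-\frac1{2H}\Big)\frac1{H_{r_t}} .$$
This is clear for $p<2r_t$, and for $p\ge2r_t$ it follows from
$H_p-H_{r_t}\ge1/2$. On the other hand, \eqref{step} gives
$\min x_t=x_t(r_t)\ge\min x_{t-1}/H_{r_t}$. Therefore
$$\frac{\beta\min w_1}{\prod_{t=2}^TH_{r_t}}\le x_T(j)\le2w_T(j)
\le\Big(1-\frac1{2H}\Big)^{T-1}\frac{4\max w_1}{\prod_{t=2}^TH_{r_t}} .$$
Since $w_1$ is moderate and $n,H\le e^H$, this gives
$1\le4nH\beta^{-1}e^{-10H}\le368e^{-5.5H}<1$, a contradiction.
\end{proof}

\head{Theorem 1.}
Let $q_k=1/(kH_k)$. For all $n\ge2$, $d\ge2$ and $0<\varepsilon\le1$,
$$\delta_m\le2\exp\Big(-\frac m{2000\sqrt n\,H_n^4}\Big),\qquad
N_q(d,\varepsilon)\le\big\lceil2000\sqrt n\,H_n^4\log(4d/\varepsilon)\big\rceil.$$
\begin{proof}
Fix a set $E$ of coordinates and a word $M$. Let $w$ be the vector of column sums
of $M$, and let $z$ be the sum of the rows of $M$ indexed by $E$. By Lemma 3.1,
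$w$ is moderate. Let $h_-$ and $h_+$ be the least and greatest of the ratios
$z(p)/w(p)$, which are the values $v(E)$ at the vertices $v$ of $M$. If
$h_-<h_+$, apply Lemma 3.2 with $a=(z-h_-w)/(h_+-h_-)$. It shows that any $T$
further rounds multiply $h_+-h_-$ by at most $1-\beta$. Hence
$\delta_m\le(1-\beta)^{\lfloor m/T\rfloor}$. Now use
$T/\beta\le2000\sqrt nH^4$ and Lemma 2.1.
\end{proof}

\section{Arbitrary weights and the lower bound}

The aim is a periodic word in which two groups of columns reproduce themselves at
the same speed. The first group feeds the second with relative strength about
$1$, and the second feeds the first with relative strength about $1/n$. The
groups then mix at the geometric mean of these, about $n^{-1/2}$ per round.

Throughout this section $q_1=1$ and $\theta<1$, so that $\delta_m\to0$. We fix
$0<\eta\le10^{-7}$ and assume that $n$ is large in terms of $\eta$ alone. Put
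$$\Lambda=1+\log_2n,\qquad n'=\lfloor n/100\rfloor,\qquad
\tau_k=\sum_{i>k}q_i,\qquad\Gamma_k=\Big(\prod_{i\le k}iq_i\Big)^{1/k}.$$
The first lemma extracts some regularity from the assumption $\theta<1$. Its
squared-norm estimate is borrowed from the perceptron convergence proof [7].

\head{Lemma 4.1.}
For all $k$ we have $\tau_k\le\Lambda\Gamma_k$. In particular
$\sum_iq_i\le1+\Lambda$.
\begin{proof}
Suppose not. Then one of the sets $G=\{i\le n:2^r\le i-k<2^{r+1}\}$ has
$q(G)>\Gamma_k$. Choose $h\le k$ minimizing $\Gamma_h$. Start from
$w_0=(1,\dots,1)$. In each round rank first the indices $1,\dots,h$, by increasing
value of the current vector, then $G$, and then the rest. All ranks of $G$ are at
most $\min G$, so $w_t(G)\ge q(G)^t$. Each single entry of $w_t$ on $G$ is
therefore at least $c\,q(G)^t$, with $c>0$ independent of $t$.

Put $\gamma_i=\log(iq_i/\Gamma_h)$ for $i\le h$. The partial sums of $\gamma$ are
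nonnegative and its total is $0$. By Abel summation,
$\langle\omega,\gamma\rangle\le0$ for every nondecreasing vector $\omega$. Let
$\omega_0=0$, and let $\omega_{t+1}$ be the nondecreasing rearrangement of
$\omega_t+\gamma$. Then $\|\omega_t\|_2^2\le t\|\gamma\|_2^2$. By \eqref{step} and
induction, the nondecreasing rearrangement of
$(\log(w_t(i)/\Gamma_h^t))_{i\le h}$ is entrywise at most $\omega_t$. So
$$a_t:=w_t((0,h])\le h\,\Gamma_h^te^{\sqrt t\|\gamma\|_2},
\qquad\sum_ta_t/q(G)^t<\infty .$$

The first $h$ vertices of the word are supported on $(0,h]$. Let $u_t$ be the
least value of $v((h,n])$ over its other vertices $v$, so that $u_0=1$. The index
of rank $h+1$ lies in $G$, whence $u_{t+1}\ge u_t/(1+a_t/(c\,q(G)^t))$. Thus
$\delta_t\ge u_t$ stays away from $0$, a contradiction.
\end{proof}

\medskip
We next dispose of weights that decay very fast.

\head{Lemma 4.2.}
If $\tau_{n'}\le n^{-40}$, then $\theta\ge n^{-1/n}$.
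\begin{proof}
Let $m=\lfloor n/3\rfloor$, choose $j\in(m/20,m]$ maximizing $q_j$, and put
$r=\sqrt{q_j}\le n^{-20}$. By Lemma 4.1,
$\tau_m\le\Lambda\Gamma_m\le n\Lambda^2r^{1.9}\le r^{1.7}$. Let $B$ be the word of
length one in dimension $3m$ that ranks the sets
$$E_1=\{j\},\quad E_2=\{1\},\quad E_3=(m,2m],\quad E_4=(2m,3m],\quad
E_5=(1,m]\setminus\{j\}$$
in this order. Suppose that $w\ge0$ has sums at most
$r,\ 1,\ r^{0.1},\ r^{-0.5},\ r^{-1.1}$ on these sets. By \eqref{step}, the sums
of $wB$ are at most
$$r^2(1+r+r^{0.1}),\quad r,\quad 2r^{1.2},\quad 2r^{0.6},\quad 2n .$$
Each is at most $r(1+2n^{-2})$ times the previous bound, so
$\rho(B)\le r(1+2n^{-2})$. Since $B(1,j)B(j,1)=r^2$, we have
$\tr B^{2n}\ge2r^{2n}$. Apply Lemma 2.2 to $B^{2n}$.
\end{proof}

\medskip
In Lemmas 4.3--4.6 we assume $\tau_{n'}>n^{-40}$. For an interval $C$, let $C^+$
be the set of its largest $\lceil\#C/2\rceil$ elements.

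\head{Lemma 4.3.}
There exist numbers $\nu\ge n^{-40}$ and $R\in[n^\eta,n^{14100\eta}]$, intervals
$U=(l,l']$ (possibly empty) and $V=(l',l'+124\lceil R\rceil]$ in $(0,n]$, and a
finite list of pairs of nonempty intervals $I=(i,k]$, $J=(k,l]$, with the
following properties.
\begin{enumerate}
\item[(a)] Always $i+2\le R$. Adjacent pairs of the list differ by one unit in
$i$ or in $k$.
\item[(b)] Always $q(I),q(J),q(U)\le\nu$ and $q(I^+),q(J^+)\ge\nu/R$.
\item[(c)] The first pair has $q(I)\le q(J^+)$, and the last has
$q(J)\le q(I^+)$.
\item[(d)] $q(U^+)\le\nu/R^6$ and $q(V)\le\nu R^2/n$.
\end{enumerate}
\begin{proof}
Put $Y=n^\eta$. Since $\tau_1<n$ and $\tau_{n'}>n^{-40}$, one of the numbers
$j=\lceil Y^{24}\rceil\lceil\Lambda^3\rceil^r$, $0\le r\le41/\eta$, satisfies
$\tau_{j\lceil\Lambda^3\rceil}\ge\tau_j/Y$. Fix it, and let $\nu=\tau_j$. There
are two cases.
\begin{itemize}
\item Case A: $\tau_{n'}\le\nu/Y^{300}$. Put $Z=Y$ and
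$k^*=j\lceil\Lambda^3\rceil$.
\item Case B: $\tau_{n'}>\nu/Y^{300}$. Put $Z=Y^{300}$ and $k^*=n'$.
\end{itemize}
In both cases $\tau_k\ge\nu/Z$ for $k\le k^*$. Let $R=Z^{47}$.

Let $j\Lambda^2\le k\le k^*$, and call an index $s\le k$ \emph{$k$-small} if
$q_s<\nu/(kZ^{22})$. We claim that at most $k/20$ indices are $k$-small.
Otherwise at least $k/21$ of them lie in $(j,k]$. In the product
$\prod_{s\le k}(kq_s/\nu)$, these contribute at most $Z^{-22k/21}$. The indices
$s\le j$ contribute at most $n^{42j}\le2^k$. The remaining $m$ indices contribute
at most $(k/m)^m\le2^k$, by the AM--GM inequality. Lemma 4.1 then gives
$\tau_k\le4\Lambda\nu Z^{-22/21}<\nu/Z$, a contradiction. It follows from the
claim that
\begin{equation}\label{mass}
q((k-m,k])\ge\nu/Z^{23}\qquad(j\Lambda^2\le k\le k^*,\ k/10\le m\le k).
\end{equation}

Let $k'$ be the least even integer that is at least $\max(2j\Lambda^2,8Z^{23})$.
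Then $k'\le Z^{25}$ and $4k'\le k^*$. In $(k'/2,k']$, at most $k'/20$ indices are
$k'$-small, and at most $k'/8$ have $q_s>8\nu/k'$. So some $k_0\in(k'/2,k']$ has
\begin{equation}\label{single}
\nu/R\le q_{k_0}\le\nu/Z^{23}.
\end{equation}

Put $h=\lfloor k^*/Z^{24}\rfloor\ge1$ and $L=124\lceil R\rceil$. Choose $l$
uniformly in $(k^*/2,k^*]$. By Markov's inequality, the conditions
\begin{itemize}
\item $q((l-2h,l])\le16h\nu/k^*$,
\item at most $h/2$ indices of $(l-h,l]$ are $k^*$-small,
\item $q((l,l+L])\le8L\nu/k^*$
\end{itemize}
fail with probability at most $1/4$, $1/5$ and $1/4$ respectively. Fix $l$
satisfying all three. Then
\begin{equation}\label{end}
q((l-2h,l])\le\nu/Z^{23},\qquad q((l-h,l])\ge\nu/(4Z^{46})\ge\nu/R.
\end{equation}

The list starts with $(i,k)=(k_0-1,k_0)$. First $i$ decreases to $j$, and then
$k$ increases to $l-2h$. In the first stage $I^+\ni k_0$, and \eqref{mass}
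applies to $J^+$. In the second stage \eqref{mass} applies to $I^+$, and
$J^+\supset(l-h,l]$. So (a), (b) and (c) follow from
\eqref{mass}--\eqref{end} and $\nu=\tau_j$.

In Case B take $l'=l$, and (d) follows from the third condition on $l$. In Case
A choose $l'\in(n/2,3n/4]$ with $q((l',l'+L])\le5L\nu/n$, by averaging. Then
$q(U^+)\le\tau_{n'}\le\nu/R^6$.
\end{proof}

\medskip
Split $V$ into consecutive intervals $V_1,\dots,V_{124}$ of length
$\lceil R\rceil$. From now on we work in dimension $\max V$. A \emph{schedule} is
a sequence $(I_t,J_t)_{t\ge0}$ of pairs from the list in which consecutive terms
are equal or adjacent. It determines permutations $\sigma_t$, $t\ge1$, by four
rules.
\begin{enumerate}
\item The indices of $I_{t-1}$, in decreasing order, receive the ranks in $I_t$,
in increasing order, until one of the two sets is exhausted. The same is done
from $J_{t-1}$ to $J_t$, and from $U$ to $U$.
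\item The ranks at most $l$ that are still free go to indices of $V_1$. This is
possible by (a).
\item For $1\le s\le123$, the indices of $V_{s+1}$ receive the ranks in $V_s$.
\item All remaining indices receive the ranks in $V_{124}$.
\end{enumerate}
Ties within these rules are settled in a fixed way, so that $\sigma_t$ depends
only on the pairs at times $t-1$ and $t$. The purpose of $V$ is to make unwanted
columns very light before they are used again in the early ranks.

For $C\in\{I,J\}$, let $D_t=D^C_t$ be the block of $B_{\sigma_t}$ with rows
$C_{t-1}$ and columns $C_t$. For $1\le s\le t$ put
$$\Phi_C(s,t)=|q_{C_s}D_{s+1}\cdots D_t|,$$
where $q_E$ is the row vector $q$ restricted to $E$. This number depends only on
the pairs at times $s,\dots,t$. An \emph{orbit} of $C$ is a sequence
$x_t=x_{t-1}D_t$ with $x_0\ge0$ and $x_0(C_0^+)\ge|x_0|/R>0$.

\head{Lemma 4.4.}
Every orbit satisfies
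\begin{equation}\label{orbit}
\frac\nu{R^2}\le\frac{|x_t|}{|x_{t-1}|}\le\nu,\qquad
\frac{\Phi_C(s,t)}{R^2}\le\frac{|x_t|}{|x_{s-1}|}\le\Phi_C(s,t).
\end{equation}
If the schedule has period $T$, then $W_C=D_1\cdots D_T$ has an orbit with
$y_{t+T}=\rho(W_C)y_t$. If moreover $T\ge R^3$, then
$\tr W_C\ge(1-1/n)\rho(W_C)$.
\begin{proof}
The nonzero entries in column $p$ of $D_t$ equal $q_p$. In each row and each
column, the nonzero entries occupy a final segment. The last row has no zero
entry. Since $\#C_{t-1}\le\#C_t+1$, there is no zero entry in
$C_{t-1}^+\times C_t^+$. A final segment of $C$ either lies in $C^+$ or contains
it, so by (b) at least $1/R$ of its $q$-mass lies in $C^+$. Hence, for $x\ge0$,
\begin{gather*}
x(C_{t-1}^+)\,q_{C_t^+}\le xD_t\le|x|\,q_{C_t},\\
(xD_t)(C_t^+)\ge|xD_t|/R,\qquad q_{C_{t-1}}D_t\le R\,q_{C_{t-1}^+}D_t .
\end{gather*}
In particular every orbit has $x_t(C_t^+)\ge|x_t|/R$ and
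$$R^{-1}|x_{s-1}|\,q_{C_s^+}\le x_s\le|x_{s-1}|\,q_{C_s}.$$
These inequalities give \eqref{orbit}.

In the periodic case, take a nonnegative left Perron vector $y_0$ of $W_C$. Since
$\rho(W_C)>0$, it is the image under $D_T$ of a nonnegative vector. So it starts
an orbit, and its last entry is positive. All $y_t$ are then positive. The
matrices
$$P_t(p,i)=y_{t-1}(i)D_t(i,p)/y_t(p)$$
are stochastic, and $P_T\cdots P_1$ is similar to the transpose of
$W_C/\rho(W_C)$. Each row of $P_t$ is $y_{t-1}$ conditioned on a final segment,
so it gives mass at least $1/R$ to $C_{t-1}^+$. Each row indexed by $C_t^+$ is at
least $\pi_{t-1}/R$, where $\pi_{t-1}$ is $y_{t-1}$ conditioned on $C_{t-1}^+$.
Thus every row of $P_tP_{t-1}$ is at least $\pi_{t-2}/R^2$.

By Doeblin's argument (see [8]), $P_tP_{t-1}$ multiplies the oscillation of any
vector by at most $1-R^{-2}$. Apart from a simple eigenvalue $1$, all eigenvalues
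of $P_T\cdots P_1$ therefore have modulus at most
$(1-R^{-2})^{\lfloor T/2\rfloor}$. For $T\ge R^3$ this is at most $n^{-2}$.
\end{proof}

\medskip
We now make the two groups grow at the same speed.

\head{Lemma 4.5.}
For every $T\ge1$ there is a schedule of period $T$ with
$$R^{-16}\le\rho(W_I)/\rho(W_J)\le R^{16}$$
and the following property. Let $g_t=|y_t|$, where $y_t$ is the orbit of Lemma
4.4 for the one of $W_I,W_J$ with the larger spectral radius. Then
\begin{equation}\label{stretch}
\Phi_I(s,t),\ \Phi_J(s,t)\le R^{34}g_t/g_{s-1}\qquad(1\le s\le t).
\end{equation}
\begin{proof}
For a constant schedule, the spectral radius $\rho_C$ of $D^C_1$ lies between
$q(C^+)$ and $q(C)$. By (c), there are adjacent pairs $c^-,c^+$ with
$\rho_I\le\rho_J$ for $c^-$ and $\rho_I\ge\rho_J$ for $c^+$. Suppose that an
arbitrary schedule is constant at times $s,\dots,t$. Applying \eqref{orbit} both
to it and to the constant schedule shows that each orbit satisfies
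\begin{equation}\label{run}
R^{-2}\rho_C^{\,t-s+1}\le|x_t|/|x_{s-1}|\le R^2\rho_C^{\,t-s+1}.
\end{equation}

Start at $c^-$ with orbits $x^I,x^J$ of initial mass $1$, and put
$\lambda_t=|x^I_t|/|x^J_t|$. At time $t\ge1$ use $c^-$ if $\lambda_{t-1}>1$, and
$c^+$ otherwise. By \eqref{orbit}, one step changes $\lambda$ by a factor between
$R^{-2}$ and $R^2$. By \eqref{run}, a run of $c^-$ increases it by a factor at
most $R^4$, and a run of $c^+$ decreases it by a factor at most $R^4$. Hence
$R^{-6}\le\lambda_t\le R^6$ for all $t$. By \eqref{orbit} again,
$$R^{-14}\le\Phi_I(s,t)/\Phi_J(s,t)\le R^{14}\qquad(1\le s\le t\le T).$$

Now repeat the pairs at times $1,\dots,T$ periodically, and replace the pair at
time $0$ by the one at time $T$. The last display is unaffected. Let $y^I,y^J$ be
the orbits of Lemma 4.4. By \eqref{orbit}, the ratio $|y^I_t|/|y^J_t|$ changes by
a factor between $R^{-16}$ and $R^{16}$ over any subinterval of $[0,T]$. Over the
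whole period it is multiplied by $\rho(W_I)/\rho(W_J)$, which gives the first
assertion. Any time interval consists of whole periods and at most two partial
ones. So both orbits satisfy $|y_t|/|y_{s-1}|\le R^{32}g_t/g_{s-1}$, and
\eqref{stretch} follows from \eqref{orbit}.
\end{proof}

\medskip
It remains to show that the interactions between the blocks add little growth.

\head{Lemma 4.6.}
Let $W=B_{\sigma_1}\cdots B_{\sigma_T}$ for the schedule of Lemma 4.5, and let
$\beta=R^{39}/\sqrt n$. Then
$$\rho(W)\le(1+\beta)^T\max\big(\rho(W_I),\rho(W_J)\big).$$
\begin{proof}
Let $w_0=(1,\dots,1)$ and $w_t=w_{t-1}B_{\sigma_t}$. Put
$\xi=R/\sqrt n\le n^{-1/3}$. Write $v_s(t)=w_t(V_s)$ for $s\le124$, and let
$v_{125}(t)$ be the sum of $w_t$ over the indices below $I_t$. Define
\begin{gather*}
a_t=w_t(I_t),\qquad b_t=w_t(J_t),\\
u_t=R^{-3}w_t(U\setminus U^+)+w_t(U^+),\qquad
e_t=\sum_{s=1}^{125}\xi^{s-1}v_s(t).
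\end{gather*}

\emph{The intervals $I$ and $J$.} The ranks up to $\max I_t$ are held by indices
of $I_{t-1}$ and $V_1$. The ranks up to $l$ are held by indices of $I_{t-1}$,
$J_{t-1}$ and $V_1$. Hence
\begin{align*}
w_t|_{I_t}&\le w_{t-1}|_{I_{t-1}}D^I_t+e_{t-1}\,q_{I_t},\\
w_t|_{J_t}&\le w_{t-1}|_{J_{t-1}}D^J_t+(a_{t-1}+e_{t-1})\,q_{J_t}.
\end{align*}
Iterating gives
\begin{equation}\label{ab}
\begin{aligned}
a_t&\le a_0\Phi_I(1,t)+\sum_{s=1}^te_{s-1}\Phi_I(s,t),\\
b_t&\le b_0\Phi_J(1,t)+\sum_{s=1}^t(a_{s-1}+e_{s-1})\Phi_J(s,t).
\end{aligned}
\end{equation}

\emph{The interval $U$.} The indices of $U\setminus U^+$ have ranks in $U^+$.
Writing $m=(a+b+e)_{t-1}$, we get from (b) and (d) that
$$w_t(U\setminus U^+)\le\nu\big(m+w_{t-1}(U^+)\big),\qquad
w_t(U^+)\le\nu R^{-6}\big(m+w_{t-1}(U)\big).$$
Therefore
\begin{equation}\label{u}
u_t\le2\nu R^{-3}(a+b+e+u)_{t-1}.
\end{equation}

\emph{The interval $V$.} By (d) and rules 3 and 4, for $s\le124$,
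$$v_s(t)\le\xi^2\nu\Big((a+b+R^3u)_{t-1}+\sum_{r\le s+1}v_r(t-1)\Big).$$
Rule 2 gives $v_{125}(t)\le n\,v_1(t-1)$. Since
$\xi^{124}n\le\xi n^{-40}\le\xi\nu$, summation yields
\begin{equation}\label{e}
e_t\le2\xi^2\nu(a+b+R^3u)_{t-1}+3\xi\nu\,e_{t-1}.
\end{equation}

Divide $a_t,b_t,u_t,e_t$ by $g_t(1+\beta)^t$, and let
$\bar a,\bar b,\bar u,\bar e$ be the maxima of the quotients over $t\le t_1$.
Below, $c$ denotes constants that do not depend on $t_1$. By \eqref{orbit},
$g_t\ge\nu R^{-2}g_{t-1}$. So \eqref{u} gives
$\bar u\le c+\bar a+\bar b+\bar e$, and then \eqref{e} gives
$$\bar e\le c+R^8(\bar a+\bar b)/n .$$
From \eqref{ab}, \eqref{stretch} and $\sum_{r\ge1}(1+\beta)^{-r}=1/\beta$, we
obtain
\begin{align*}
\bar a&\le c+R^{-5}\sqrt n\,\bar e\le c+R^3(\bar a+\bar b)/\sqrt n,\\
\bar b&\le c+R^{-5}\sqrt n\,(\bar a+\bar e)\le c+2R^{-2}(\bar a+\bar b).
\end{align*}
Adding these shows that $\bar a+\bar b$ is bounded independently of $t_1$, and
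hence so are $\bar e$ and $\bar u$. Thus $|w_t|\le c\,g_t(1+\beta)^t$ for all
$t$. Since $w_0$ is positive, the lemma follows.
\end{proof}

\head{Theorem 2.}
For every $\gamma>0$ there is $n_0$ such that, for all $n\ge n_0$, all positive
weights $q_1,\dots,q_n$ and all $d\ge2$,
$$\theta\ge\exp(-n^{-1/2+\gamma}),\qquad
\liminf_{\varepsilon\to0}\frac{N_q(d,\varepsilon)}{\log(1/\varepsilon)}
\ge n^{1/2-\gamma}.$$
\begin{proof}
Take $\eta=\min(10^{-7},10^{-6}\gamma)$. By Lemma 2.1 it suffices to show that
$\log(1/\theta)\le\frac12n^{-1/2+\gamma}$. We may assume $q_1=1$ and $\theta<1$,
and by Lemma 4.2 also $\tau_{n'}>n^{-40}$.

Put $T=\lfloor\sqrt n/R^{56}\rfloor$. Since $R^{60}\le\sqrt n$, we have
$T\ge R^3$. Take the word $W$ of Lemma 4.6, and let
$\rho^*=\max(\rho(W_I),\rho(W_J))$. The matrices $W_I$ and $W_J$ are entrywise at
most two disjoint diagonal blocks of $W$. So Lemmas 4.4 and 4.5 give
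$$\tr W\ge\tr W_I+\tr W_J\ge(1-1/n)(1+R^{-16})\rho^* .$$
As $\beta T\le R^{-17}$, Lemma 4.6 gives $\rho(W)\le(1+2R^{-17})\rho^*$. Hence
$\tr W\ge(1+1/n)\rho(W)$. By Lemma 2.2 and $R^{56}\le n^{0.8\gamma}$,
$$\log(1/\theta)\le\frac{2\log n}T\le\tfrac12n^{-1/2+\gamma}$$
for large $n$.
\end{proof}

\medskip
Theorems 1 and 2 together give the main result.

\section{Conclusion}

The best number of rounds of KSDS per digit of accuracy is $n^{1/2+o(1)}$, and
one explicit sequence of rational weights attains it for all $n$. The result
counts rounds, not the forms generated, and the constants have not been
optimized. Three questions remain.
\begin{enumerate}
\item The upper bound exceeds $\sqrt n$ by a power of $\log n$, while the lower
bound loses a factor $n^{o(1)}$. The loss comes from the choice of scales in
Lemma 4.3.

\head{Conjecture.}
There is an absolute constant $c$ such that, for all large $n$, all weights
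satisfy $\log(1/\theta)\le(\log n)^c/\sqrt n$.

\item In Theorem 2, how small $\varepsilon$ must be depends on the weights. Does
every choice of weights need $n^{1/2-o(1)}$ rounds already for a fixed small
$\varepsilon$?

\item KSDS uses the same weights in every round, and the proof of Theorem 2
relies on this. Can weights that change from round to round beat the exponent
$1/2$?
\end{enumerate}

\bigskip\noindent\textbf{References}
{\footnotesize
\begin{itemize}
\item[{[1]}] J. Xu, Y. Yao, The majorization order on monomials and termination
of the successive difference substitutions, arXiv preprint, September 2011.
\item[{[2]}] L. Yang, Solving harder problems with lesser mathematics,
Proceedings of the 10th Asian Technology Conference in Mathematics, 2005, 37--46.
\item[{[3]}] Y. Yao, Successive difference substitution based on column
stochastic matrix and mechanical decision for positive semi-definite forms, Sci.
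Sin. Math., 2010, 40(3), 251--264; arXiv:0904.4030.
\item[{[4]}] X. Hou, S. Xu, J. Shao, The weighted difference substitutions and
nonnegativity decision of forms, arXiv:0912.4438.
\item[{[5]}] X. Hou, J. Shao, Completeness of the WDS method in checking
positivity of integral forms, arXiv:0912.1649.
\item[{[6]}] L. Ramshaw, Blossoms are polar forms, Computer Aided Geometric
Design, 1989, 6(4), 323--358.
\item[{[7]}] A. B. J. Novikoff, On convergence proofs on perceptrons, Proceedings
of the Symposium on the Mathematical Theory of Automata, 1962, 12, 615--622.
\item[{[8]}] E. Seneta, Non-negative Matrices and Markov Chains, 2nd ed., New
York: Springer, 1981.
\end{itemize}}

\end{document}
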